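\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}

\title{Distribution Regression with an Unknown Link:\\
How Finely Must Durations Be Recorded?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article derives minimax rates for estimating the conditional distribution
function at a point in a distribution regression model whose link is unknown, when
right-censored durations are recorded in periods of length $\Delta$. The link has
H\"older smoothness $s\ge1$, the coefficients vary smoothly with duration, the slope
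vector is not zero, the covariates have a regular density, and censoring satisfies
Stute's conditions. If quantile effects vary along the distribution, the rate is
$n^{-1/2}+(\Delta^2/n)^{s/(2s+1)}$, so that a number of periods of order $n^{1/(4s)}$
is necessary and sufficient for the parametric rate. If no such variation is assumed,
the rate is $n^{-1/2}+(\Delta/n)^{s/(2s+1)}$ and the required number of periods is
squared. The transition between the two cases is determined up to a factor
$\log(1/\Delta)$. A single Kaplan--Meier weighted estimator attains all the upper
bounds. It uses $s$, but does not need to know how much the quantile effects vary.
\end{abstract}

\section{Introduction}

Index models for the conditional distribution of a duration are usually flexible in
one of two directions. Transformation models leave the link function unspecified and
keep the slopes constant. With continuously recorded durations, their components can
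be estimated at the rate $n^{-1/2}$; see Horowitz (1996), G{\o}rgens and Horowitz
(1999) and Chen (2002). With grouped outcomes, Klein and Sherman (2002) and Hausman and
Woutersen (2014) obtain this rate for threshold or baseline parameters. Distribution
regression (DR), due to Foresi and Peracchi (1995) and Chernozhukov et al.\ (2013),
goes in the other direction. Every slope may change with duration, but the link must be
known.

Delgado, Garc\'{\i}a-Suaza and Sant'Anna (2022), DGS henceforth, extend DR to randomly
censored data. They emphasize that it applies to discrete durations, and they use it on
unemployment spells measured in weeks. Their simulations compare the logit and
complementary log-log links, and they leave a formal treatment of this choice open. The
choice matters. For instance, unobserved heterogeneity in a proportional hazard model
changes the link, and under a wrong link constant slopes can appear to vary with
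duration.

One may therefore wish to estimate the link. With a single threshold this is a binary
single-index problem, in which the conditional distribution has a nonparametric rate.
Methods that leave the response curve free at every threshold also have nonparametric
rates; see Balabdaoui et al.\ (2024) for a single-index model and Bladt et al.\ (2026)
for isotonic regression with censoring. In DR all thresholds share one link, so
recording durations more finely should help. The question is by how much.

This article answers the question for the conditional distribution function at a
point. Suppose that durations are recorded in periods of length $\Delta$ and that the
link has smoothness $s\ge1$. Let $\kappa$ measure how fast the quantile effects of the
covariates change along the distribution, so that $\kappa=0$ for a pure location shift.
Under the regularity conditions of Sections \ref{sec:est} and \ref{sec:asy}, the
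minimax rate is
\begin{equation}\label{rate}
\rho_n(\Delta,\kappa)=\frac1{\sqrt n}+\min\left\{\Big(\frac{\Delta}{n}\Big)^{\mu},\
\Big(\frac{\Delta^2}{n}\Big)^{\mu}+\sqrt{\frac{\Delta}{\kappa n}}\right\},
\qquad \mu=\frac{s}{2s+1},
\end{equation}
up to a factor $\log(1/\Delta)$. This factor is absent when $\kappa=0$ and when
$\kappa$ is a positive constant. In the second case, which includes the Weibull model,
the known-link rate $n^{-1/2}$ is attainable exactly when the number of periods is at
least of order $n^{1/(4s)}$. For a link that is only Lipschitz, this is $n^{1/4}$.

The first branch of (\ref{rate}) has the form found by Cai and Yuan (2011) for the mean
of discretely sampled curves, where the transition occurs at $n^{1/(2s)}$ sampling
points. The second branch is faster because the event of leaving in one given period
has probability of order $\Delta$. Its indicator measures an increment of the link with
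small variance. If individuals at the same index level move at different speeds, these
increments connect that level with many others, and an average of the link over many
levels is easy to estimate. Birg\'e (1999) uses short increments in a related way to
gain a logarithm under interval censoring, and Wang (2003) uses within-subject
correlation to reduce the variance of kernel regression. Here the gain is a power of
$\Delta$, and it survives the estimation of all the varying coefficients.

The estimator has two steps. The first adapts the rank methods of Han (1987), Sherman
(1993) and Chen (2002) to compare two thresholds that have different slopes. The second
chooses linear weights by minimizing a bound on the error, as in Donoho (1994) and
Armstrong and Koles\'ar (2018). We bound the minimum with the random path construction
of flows in electrical networks; see Lyons and Peres (2016). Censoring is handled under
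the conditions of Stute (1993) that DGS adopt. The results concern rates at a point,
and we do not derive limit distributions.

Section \ref{sec:model} presents the model, Section \ref{sec:est} the estimator, and
Section \ref{sec:asy} the upper and lower bounds. Section \ref{sec:app} applies them to
familiar specifications. All proofs are in the Appendix.

\section{Distribution Regression with Grouped Durations}\label{sec:model}

Let $T$ be the recorded duration and let $X\in\R^k$ be the covariates. The duration
takes values in the grid $t_j=t_0+j\Delta$, $j\in\mathbb Z$. We want to estimate
$F(t_0|x_0)$, where $F(t|x)=\PP(T\le t\mid X=x)$. Choose the origin and the units so
that $x_0=0$ and the model holds on the closed unit ball $\mathbb B\subset\R^k$ and the
window $I=[t_0-1,t_0+1]\subset(0,\infty)$. The window contains about $2/\Delta$
periods. The model is
\begin{equation}\label{dr}
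F(t_j|x)=\Lambda\big(v(t_j,x)\big),\qquad v(t,x)=\alpha(t)+x'\beta(t),
\qquad t_j\in I,\ x\in\mathbb B.
\end{equation}
Both the nondecreasing link $\Lambda$ and the function $\theta=(\alpha,\beta')'$ on $I$
are unknown. We suppose that $\beta(t_0)\ne0$, and fix the location and scale of the
index by
\[
\alpha(t_0)=0,\qquad |\beta(t_0)|=1,
\]
where $|\cdot|$ is the Euclidean norm. The target is then $F(t_0|0)=\Lambda(0)$.

Write a dot for differentiation in $t$, and define
\begin{equation}\label{H}
q(t,x)=\frac{\beta(t)}{\dot v(t,x)},\qquad H(t,x)=\dot q(t,x).
\end{equation}
To interpret these functions, suppose that $T$ is obtained by rounding up a continuous
duration that obeys (\ref{dr}) throughout $I$. Its conditional quantiles in the window
satisfy $\nabla_xQ(u|x)=-q(Q(u|x),x)$. Thus $-q$ is the quantile effect of the
covariates, and $H$ describes how this effect changes along the distribution. It
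vanishes when the covariates only shift the duration. Neither function involves the
link.

\section{The Two-Step Kaplan--Meier Estimator}\label{sec:est}

We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$,
$\delta=1\{T\le C\}$ and $C$ is the censoring time. Throughout, $L\ge1$ is a fixed
constant.

\begin{assumption}\label{A1}
The variables $T$ and $C$ are independent,
$\PP(\delta=1\mid T,X)=\PP(\delta=1\mid T)$, and $\PP(Y>t_0+1)\ge1/L$.
\end{assumption}

The first two conditions are those of Stute (1993). The third says that follow-up
extends beyond the window. With $G(y)=\PP(C\ge y)$, they give
$\PP(\delta=1\mid T,X)=G(T)$. Hence, for $t\in I$,
\[
Z(t)=\frac{\delta\,1\{Y\le t\}}{G(Y)}\quad\text{satisfies}\quad
\E[Z(t)\mid X]=F(t|X),\qquad 0\le Z(t)\le L.
\]
Divide the sample into two halves of size $N=\lfloor n/2\rfloor$. Let $W_i$ be the
Kaplan--Meier weight of observation $i$ within its own half, with exits placed before
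censorings in case of ties. The feasible version of $Z_i(t)$ is
$\hat Z_i(t)=NW_i1\{Y_i\le t\}$. We use the thresholds $t_j$ with $|j|\le J$, where
$J=\lfloor1/(8L\Delta)\rfloor$.

The first step estimates the coefficients from the first half. Since the link is common
to all thresholds, $F(t|x)$ and $F(t_0|\tilde x)$ are ordered in the same way as their
indices. Let $\omega(x)=(1/4-|x|)_+$ and
\[
\Theta=\{\vartheta=(a,b,e)\in\R\times\R^k\times\R^k:\ |a|\le1/8,\ |e|=1,\ |b-e|\le1/8\}.
\]
For each $t=t_j$, let $\hat\vartheta(t)$ be a measurable maximizer over $\Theta$ of
\begin{equation}\label{rank}
\hat\Gamma(\vartheta,t)=\frac1{N(N-1)}\sum_{i\ne i'}\omega(X_i)\omega(X_{i'})
\big[\hat Z_i(t)-\hat Z_{i'}(t_0)\big]\,1\{a+b'X_i>e'X_{i'}\}.
\end{equation}
Its first two components form $\hat\theta(t)=(\hat\alpha(t),\hat\beta(t)')'$.

The second step uses the observations of the second half with $|X_i|\le1/4$. Their
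estimated indices $\hat v_{ij}=\hat\alpha(t_j)+X_i'\hat\beta(t_j)$ lie in $[-1,1]$. For
$s\ge1$ and $r=\lceil s\rceil-1$, the H\"older norm on $[-1,1]$ is
\[
\|\gamma\|_{s}=\sum_{l=0}^{r}\sup|\gamma^{(l)}|
+\sup_{z\ne\tilde z}\frac{|\gamma^{(r)}(z)-\gamma^{(r)}(\tilde z)|}{|z-\tilde z|^{s-r}}.
\]
For an array of real weights $w=(w_{ij})$, put $\psi_{il}=\sum_{j\ge l}w_{ij}$,
$|w|_1=\sum_{i,j}|w_{ij}|$ and
\begin{gather*}
B(w)=\sup_{\|\gamma\|_s\le1}\Big|\sum_{i,j}w_{ij}\gamma(\hat v_{ij})-\gamma(0)\Big|,
\qquad
S(w)^2=\sum_i\Big[\psi_{i,-J}^2+\Delta\sum_{l>-J}\psi_{il}^2\Big],\\
R(w)=B(w)+S(w)+n^{-1/2}|w|_1.
\end{gather*}
The three terms of $R$ account for the smoothing bias, the sampling noise, and the
estimation of $\theta$ and $G$. The function $R$ is convex and coercive. Let $\hat w$
be its minimizer of least Euclidean norm. The estimator of $F(t_0|0)$ is
\begin{equation}\label{Fhat}
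\hat F=\sum_{i,j}\hat w_{ij}\hat Z_i(t_j).
\end{equation}

\section{Asymptotic Theory}\label{sec:asy}

We need regularity conditions on the covariates, the link and the coefficients.

\begin{assumption}\label{A2}
On $\mathbb B$, $X$ has an $L$-Lipschitz density $f$ with $1/L\le f\le L$.
\end{assumption}

\begin{assumption}\label{A3}
Model (\ref{dr}) holds with the stated normalization, $\|\Lambda\|_s\le L$, and
$\Lambda(\tilde z)-\Lambda(z)\ge(\tilde z-z)/L$ for $-1\le z\le\tilde z\le1$.
\end{assumption}

\begin{assumption}\label{A4}
The function $\theta$ is twice continuously differentiable on $I$, with
$|\dot\theta|\le L$ and $|\ddot\theta|\le L$, and $\dot v\ge1/L$ on $I\times\mathbb B$.
\end{assumption}

Let $\cP(\Delta,0)$ be the set of laws that satisfy Assumptions \ref{A1}--\ref{A4}. For
$0<\kappa\le1/2$, let $\cP(\Delta,\kappa)$ be the subset that also satisfies the next
condition.

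\begin{assumption}\label{A5}
With $H_0=H(t_0,0)$, we have $\kappa\le|H_0|\le L\kappa$, and
$|H(t,x)-H_0|\le L\kappa(|t-t_0|+|x|)$ on $I\times\mathbb B$.
\end{assumption}

Assumption \ref{A5} says that the variation in the quantile effects is of order
$\kappa$. A fixed $\theta$ that satisfies Assumption \ref{A4}, has three continuous
derivatives and has $H_0\ne0$ satisfies it for some $\kappa$ and $L$.

Both $\Delta$ and $\kappa$ may depend on $n$. We take $\Delta\le\Delta_0$, where
$\Delta_0>0$ depends only on $(k,L)$ and is fixed in the Appendix. All $O_p$ statements
are uniform. That is, $U_n=O_p(a_n)$ means
$\lim_{c\to\infty}\limsup_n\sup\PP(|U_n|>ca_n)=0$, where the supremum runs over
$\Delta$, $\kappa$ and the stated class of laws, with $(k,s,L)$ fixed.

The first result shows that grouping does not slow the estimation of the coefficients.

\begin{theorem}\label{T1}
Over $\cP(\Delta,0)$,
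$\ \max_{|j|\le J}|\hat\theta(t_j)-\theta(t_j)|=O_p(n^{-1/2})$.
\end{theorem}

For $\kappa=0$, read (\ref{rate}) as $\rho_n(\Delta,0)=n^{-1/2}+(\Delta/n)^\mu$. For
$\kappa>0$, define
\[
D(\Delta,\kappa)=1+\frac{\log\big(1/\max(\kappa,\Delta)\big)}{\log(2+\kappa/\Delta)}.
\]
This factor never exceeds $1+\log_2(1/\Delta)$. For $0<\epsilon<1$, it is at most
$1/\epsilon$ whenever $\kappa\ge\Delta^{1-\epsilon}$.

\begin{theorem}\label{T2}
The estimator (\ref{Fhat}) satisfies
\begin{enumerate}
\item[(a)] $\hat F-F(t_0|0)=O_p\big(\rho_n(\Delta,0)\big)$ over $\cP(\Delta,0)$;
\item[(b)] $\hat F-F(t_0|0)=O_p\big(D(\Delta,\kappa)\,\rho_n(\Delta,\kappa)\big)$ over
$\cP(\Delta,\kappa)$, $0<\kappa\le1/2$.
\end{enumerate}
\end{theorem}

The proof first shows that the error is $O_p(R(\hat w))$. It then builds weights with a
small value of $R$ from a random chain of index levels. Each move of the chain picks a
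threshold and a covariate value at the current level, and follows that covariate value
for a few periods. Under Assumption \ref{A5} the chain spreads out, which reduces the
variance. The estimator itself uses neither the chain nor $\kappa$.

The next theorem gives the lower bound.

\begin{theorem}\label{T3}
There is $L_0=L_0(k,s)$ such that, for each $L\ge L_0$, there is $c>0$ with
\[
\inf_{\tilde F}\ \sup_{P\in\cP(\Delta,\kappa)}
P\big(|\tilde F-F(t_0|0)|\ge c\,\rho_n(\Delta,\kappa)\big)\ge\frac14
\]
for all $n\ge1$, $\Delta\le\Delta_0$ and $0\le\kappa\le1/2$. The infimum is over all
estimators. The bound already holds on a subclass without censoring in which the slopes
are constant and $\theta$ and the law of $X$ are known.
\end{theorem}

Combining the two bounds gives the number of periods at which the link can be estimated
with no loss in rate.

\begin{corollary}\label{C1}
Let $L\ge L_0$.
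\begin{enumerate}
\item[(a)] For fixed $\kappa\in(0,1/2]$, the minimax rate over $\cP(\Delta,\kappa)$ is
$n^{-1/2}+(\Delta^2/n)^{s/(2s+1)}$. It is of order $n^{-1/2}$ if and only if
$\Delta=O(n^{-1/(4s)})$.
\item[(b)] The minimax rate over $\cP(\Delta,0)$ is $n^{-1/2}+(\Delta/n)^{s/(2s+1)}$.
It is of order $n^{-1/2}$ if and only if $\Delta=O(n^{-1/(2s)})$.
\end{enumerate}
\end{corollary}

\begin{remark}
When $\kappa$ tends to zero, the two bounds can differ by the factor
$D(\Delta,\kappa)$. We do not determine the exact logarithmic order in that range.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Constant Slopes}

Suppose that $\beta$ is constant, as in the proportional hazard, proportional odds and
mixed proportional hazard models. Then
$H_0=-\ddot\alpha(t_0)\beta/\dot\alpha(t_0)^2$. In Weibull and accelerated failure time
models, $\alpha(t)$ is a multiple of $\log(t/t_0)$. Hence $H_0\ne0$, and under
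Assumptions \ref{A1}--\ref{A4} the faster rate of Corollary \ref{C1}(a) is attained. In
a linear regression with a rounded outcome, $\alpha$ is linear and $H=0$. This is the
model that yields the lower bound in Corollary \ref{C1}(b).

\subsection{Varying Slopes}

In general, $H_0=(\dot\alpha\dot\beta-\ddot\alpha\beta)/\dot\alpha^2$, evaluated at
$t_0$. It is nonzero whenever $\dot\beta(t_0)$ is not parallel to $\beta(t_0)$. This
happens, for example, when one slope crosses zero with a nonzero derivative while
another stays away from zero. Thus the sign changes that motivate DR can also make the
link easier to estimate.

The application in DGS has $n=4{,}307$ and $49$ weekly thresholds. For a Lipschitz link,
the two critical orders are $n^{1/4}\approx8$ and $n^{1/2}\approx66$. These figures
ignore constants and are not finite-sample guarantees.

\subsection{Continuous and Mixed Durations}

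The proofs of Theorems \ref{T1} and \ref{T2} use (\ref{dr}) at the grid points, but
they do not use that $T$ is supported on the grid. If (\ref{dr}) holds for every
$t\in I$, the researcher can therefore choose $\Delta=n^{-1/2}$. Under Assumptions
\ref{A1}--\ref{A4} this gives the rate $n^{-1/2}$ with a Lipschitz link, whatever atoms
the duration has outside the window.

\appendix
\section{Appendix: Proofs}

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on $(k,s,L)$.
The empirical measure of the relevant half is $P_N$. Note that $\|\gamma\|_s\le1$
implies that $|\gamma|\le1$ and that $\gamma$ is $1$-Lipschitz. Also, for $|j|\le J$ we
have $|\alpha(t_j)|\le1/8$ and $|\beta(t_j)-\beta(t_0)|\le1/8$, so $|v(t_j,x)|\le1$
when $|x|\le1/4$.

\subsection{Two standard facts}

Call a class of functions \emph{Euclidean} if it is uniformly bounded and its $L_2(Q)$
covering numbers are bounded by a polynomial in the inverse radius, uniformly in $Q$.
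Examples are indicators of half-spaces and bounded families that are Lipschitz in a
bounded finite-dimensional parameter. The property is preserved by sums, by products,
and by integrating out an argument.

For a Euclidean class, $\E\sup_g|(P_N-P)g|\le cN^{-1/2}$ (van der Vaart and Wellner,
1996, Theorem 2.14.1). For a Euclidean class of kernels of order two, the degenerate
term in the Hoeffding decomposition of the $U$-statistic has expected supremum at most
$c/N$ (Nolan and Pollard, 1987, Theorem 6; see also Sherman, 1994). In both
inequalities, $c$ depends only on the uniform bound and on the polynomial.

The second fact is that, in each half,
\begin{equation}\label{km}
\max_i\,\sup_{t\in I}|\hat Z_i(t)-Z_i(t)|=O_p(n^{-1/2}).
\end{equation}
Indeed, $NW_i=\delta_i/\hat G(Y_i)$, where $\hat G$ is the left-continuous
product-limit estimator of $G$. Its cumulative hazard is $\int d\hat A_0/\hat A_1$,
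where $\hat A_0$ and $\hat A_1$ are the empirical versions of the monotone functions
\[
A_0(u)=\PP(Y\le u,\delta=0),\qquad A_1(u)=\PP(Y>u)+\PP(Y=u,\delta=0).
\]
Both have uniform error $O_p(n^{-1/2})$, and $A_1\ge1/L$ up to $t_0+1$. Integration by
parts transfers this bound to the cumulative hazard. The Duhamel equation (Gill and
Johansen, 1990) and a second integration by parts transfer it to $\hat G$. The constants
depend only on $L$. Since $G\ge1/L$ up to $t_0+1$, (\ref{km}) follows.

\subsection{Proof of Theorem \ref{T1}}

Let $t=t_j$ with $|j|\le J$, and let
$\vartheta_t=(\alpha(t),\beta(t),\beta(t_0))\in\Theta$. Write
$\ell_\vartheta(x,\tilde x)=a+b'x-e'\tilde x$ and $\ell_0=\ell_{\vartheta_t}$. Put
$f_\omega=\omega f$, which is Lipschitz on $\R^k$ with compact support. Let $\Gamma_N$
be (\ref{rank}) with $Z$ in place of $\hat Z$, and let $\Gamma=\E\Gamma_N$.

\medskip\noindent\emph{Step 1: curvature.}
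By Assumption \ref{A3}, $F(t|x)-F(t_0|\tilde x)$ has the sign of $\ell_0$ and modulus
at least $|\ell_0|/L$ on the support of the weights. Therefore
\begin{equation}\label{excess}
\Gamma(\vartheta_t,t)-\Gamma(\vartheta,t)\ge\frac1L\iint|\ell_0|\,
1\{\ell_0\ell_\vartheta<0\}f_\omega(x)f_\omega(\tilde x)\,dx\,d\tilde x .
\end{equation}
We show that the right side is $\gtrsim|\vartheta-\vartheta_t|^2$.

The function $\ell_0$ vanishes at $p_0=(0,\alpha(t)\beta(t_0))\in\R^{2k}$. Let $\nu_0$
and $\nu$ be the gradients of $\ell_0$ and $\ell_\vartheta$. Their norms lie in
$[1,2]$. Decompose $\nu=\lambda\nu_0+\nu_\perp$ with $\nu_\perp\perp\nu_0$, and set
$c_0=\ell_\vartheta(p_0)$ and $\epsilon=|c_0|+|\nu_\perp|\lesssim1$. Consider the
points $p_0+z\nu_0/|\nu_0|+y$, with $y\perp\nu_0$ and $|z|,|y|\le1/32$. At these points
$f_\omega(x)f_\omega(\tilde x)\gtrsim1$, and
\[
\ell_0=|\nu_0|z,\qquad \ell_\vartheta=\lambda|\nu_0|z+c_0+\nu_\perp'y .
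\]

If $\lambda<0$, then for each $y$ the signs are opposite on one half of the range of
$z$. The integral is then $\gtrsim1\gtrsim|\vartheta-\vartheta_t|^2$.

If $\lambda\ge0$, the normalization $|e|=|\beta(t_0)|=1$ gives
$|1-\lambda|\le|\nu_\perp|$. Since $a-\alpha(t)=c_0-(\nu-\nu_0)'p_0$, it follows that
$|\vartheta-\vartheta_t|\lesssim\epsilon$. On a set of $y$ of measure $\gtrsim1$ we
have $|c_0+\nu_\perp'y|\ge\epsilon/64$. For each such $y$, the signs are opposite on a
$z$-interval with endpoint $0$ and length $\gtrsim\epsilon$. The integral is thus
$\gtrsim\epsilon^2$, as required.

\medskip\noindent\emph{Step 2: sampling error.}
The kernels of $\Gamma_N$ form a Euclidean class. Hence
$\Gamma_N-\Gamma=(P_N-P)\chi_{\vartheta,t}+O_p(1/n)$ uniformly in $(\vartheta,t)$,
where
\begin{align*}
\chi_{\vartheta,t}={}&\omega(X)\int[Z(t)-F(t_0|\tilde x)]\,
1\{\ell_\vartheta(X,\tilde x)>0\}f_\omega(\tilde x)\,d\tilde x\\
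&+\omega(X)\int[F(t|x)-Z(t_0)]\,1\{\ell_\vartheta(x,X)>0\}f_\omega(x)\,dx .
\end{align*}
For a Lipschitz function $g$ with compact support, the map
$(c,d)\mapsto\int1\{c+d'x>0\}g(x)\,dx$ has gradient
\[
\frac1{|d|}\int_{\{c+d'x=0\}}(1,x')'g(x)\,d\mathcal H^{k-1}(x),
\]
where $\mathcal H^{k-1}$ is surface measure. On bounded sets with $|d|\ge1/2$, this
gradient is bounded and Lipschitz in $(c,d)$, because nearby hyperplanes differ by a
proportionally small rigid motion. It is also Lipschitz in $g$ for the supremum norm.

Apply this with $g=f_\omega$ and $g=f_\omega\Lambda(v(t,\cdot))$. On bounded sets with
$|b|,|e|\ge1/2$, each component of $\nabla_\vartheta\chi_{\vartheta,t}$ is a sum of
products of $Z(t)$, $Z(t_0)$ or $1$ with bounded functions that are Lipschitz in
$(\vartheta,t)$. These components form a Euclidean class.

If $|\vartheta-\vartheta_t|\le1/4$, the segment from $\vartheta_t$ to $\vartheta$ stays
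in such a set, and we integrate the gradient along it. Otherwise we use the maximal
inequality for $\chi_{\vartheta,t}$ itself. In both cases, uniformly in
$(\vartheta,t)$,
\begin{equation}\label{incr}
\big|(\Gamma_N-\Gamma)(\vartheta,t)-(\Gamma_N-\Gamma)(\vartheta_t,t)\big|
\le O_p(n^{-1/2})|\vartheta-\vartheta_t|+O_p(1/n).
\end{equation}

\medskip\noindent\emph{Step 3: estimated weights.}
The corresponding increment of $\hat\Gamma-\Gamma_N$ is at most twice the left side of
(\ref{km}), multiplied by the $U$-statistic with kernel
$\omega(x)\omega(\tilde x)|1\{\ell_\vartheta>0\}-1\{\ell_0>0\}|$. This kernel vanishes
unless $|\ell_0|\lesssim|\vartheta-\vartheta_t|$, so its mean is
$\lesssim|\vartheta-\vartheta_t|$. The $U$-statistic differs from its mean by
$O_p(n^{-1/2})$ uniformly. Thus (\ref{incr}) also holds with $\hat\Gamma$ in place of
$\Gamma_N$.

Let $d_t=|\hat\vartheta(t)-\vartheta_t|$. Since
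$\hat\Gamma(\hat\vartheta(t),t)\ge\hat\Gamma(\vartheta_t,t)$, Step 1 gives
$d_t^2\le O_p(n^{-1/2})d_t+O_p(1/n)$ uniformly in $t$. Hence
$\max_td_t=O_p(n^{-1/2})$. \qed

\subsection{Two lemmas on the second step}

\begin{lemma}\label{L1}
Over $\cP(\Delta,0)$, $\ \hat F-\Lambda(0)=O_p(R(\hat w))$.
\end{lemma}

\begin{proof}
With $v_{ij}=v(t_j,X_i)$, the error equals
\begin{align*}
&\Big[\sum\hat w_{ij}\Lambda(\hat v_{ij})-\Lambda(0)\Big]
+\sum\hat w_{ij}\big[\Lambda(v_{ij})-\Lambda(\hat v_{ij})\big]\\
&\qquad+\sum\hat w_{ij}\big[\hat Z_i(t_j)-Z_i(t_j)\big]
+\sum\hat w_{ij}\big[Z_i(t_j)-\Lambda(v_{ij})\big].
\end{align*}
The first term is at most $LB(\hat w)$ in modulus. The second and third are
$O_p(n^{-1/2})|\hat w|_1$, by Theorem \ref{T1} and (\ref{km}).

For the fourth, condition on the first half and on the covariates of the second half.
Then $\hat w$ is fixed, and the term is a sum over $i$ of independent centered
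variables. The variable $\sum_j\hat w_{ij}Z_i(t_j)$ equals $\delta_i/G(T_i)$ times
$\psi_{i,-J}$ if $T_i\le t_{-J}$, and times $\psi_{il}$ if $t_{l-1}<T_i\le t_l$ with
$-J<l\le J$. It is zero if $T_i>t_J$. Each interval $(t_{l-1},t_l]$ has conditional
probability $\lesssim\Delta$, and $G\ge1/L$. The conditional variance is therefore
$\lesssim S(\hat w)^2$, and Chebyshev's inequality completes the proof.
\end{proof}

Next consider nonrandom, bounded, measurable functions $g=(g_j)_{|j|\le J}$ of $x$ that
vanish for $|x|>1/4$. They may depend on $n$ and on the true law. Put
$\psi_l=\sum_{j\ge l}g_j$ and
\begin{gather*}
\bar B(g)=\sup_{\|\gamma\|_s\le1}\Big|\E\sum_jg_j(X)\gamma(v(t_j,X))-\gamma(0)\Big|,\\
\bar S(g)^2=\E\Big[\psi_{-J}(X)^2+\Delta\sum_{l>-J}\psi_l(X)^2\Big],\qquad
|g|_1=\E\sum_j|g_j(X)|.
\end{gather*}

\begin{lemma}\label{L2}
Over $\cP(\Delta,0)$, and uniformly in the choice of $g$,
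\[
R(\hat w)=O_p\Big(\bar B(g)+n^{-1/2}\big[\bar S(g)+|g|_1\big]\Big).
\]
\end{lemma}

\begin{proof}
It suffices to bound $R(w)$ for $w_{ij}=g_j(X_i)/N$. We have
$\E S(w)^2=\bar S(g)^2/N$ and $\E|w|_1=|g|_1$. Write $v_j=v(t_j,\cdot)$. By Theorem
\ref{T1},
\[
B(w)\le O_p(n^{-1/2})|w|_1+\bar B(g)
+\sup_{\|\gamma\|_s\le1}\Big|(P_N-P)\sum_jg_j\gamma(v_j)\Big|.
\]
Summation by parts gives
\[
\sum_jg_j(x)\gamma(v_j(x))=\psi_{-J}(x)\gamma(-1)+\int_{-1}^1\gamma'(z)\Psi(x,z)\,dz,
\]
where
$\Psi(x,z)=\psi_{-J}(x)1\{z\le v_{-J}(x)\}+\sum_{l>-J}\psi_l(x)1\{v_{l-1}(x)<z\le v_l(x)\}$.
The intervals $(v_{l-1}(x),v_l(x)]$ are disjoint and have length $\lesssim\Delta$, so
$\int_{-1}^1\E\Psi(X,z)^2dz\lesssim\bar S(g)^2$. The supremum above is at most
\[
|(P_N-P)\psi_{-J}|+\int_{-1}^1|(P_N-P)\Psi(\cdot,z)|\,dz .
\]
By the Cauchy--Schwarz inequality, its expectation is $\lesssim n^{-1/2}\bar S(g)$.
\end{proof}

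\subsection{Proof of Theorem \ref{T2}}

By the two lemmas, it suffices to construct suitable functions $g$.

\medskip\noindent\emph{Step 1: moving between index levels.}
Rotate the covariates so that $\beta(t_0)$ is the first coordinate vector. Write
$x=(x_1,y)$ and $\beta=(\beta_1,\beta_\perp)$, with $y$ absent if $k=1$. Define
\[
\xi(z,t,y)=\Big(\frac{z-\alpha(t)-y'\beta_\perp(t)}{\beta_1(t)},\ y\Big),\qquad
\Phi_u(z,t,y)=v\big(t+u,\xi(z,t,y)\big).
\]
An individual with covariates $\xi(z,t,y)$ has index $z$ at time $t$ and index
$\Phi_u(z,t,y)$ at time $t+u$. We work on the domain
\begin{equation}\label{dom}
|z|\le7L\eta,\qquad|t-t_0|\le\eta,\qquad y\in[-\eta,\eta]^{k-1},\qquad0<u\le\eta,
\end{equation}
where $\eta\le1/(16L)$ is a small constant that depends only on $(k,L)$. On this domain
$1/2\le\beta_1\le2$ and $|\xi|=O(\eta)$, and we require $|\xi|\le1/4$. The map $\Phi_u$
is affine in $z$ with slope $\beta_1(t+u)/\beta_1(t)$. Hence
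\begin{equation}\label{slope}
0\le\Phi_u-z\le2Lu,\qquad|\partial_z\Phi_u-1|\le2Lu .
\end{equation}

Let $\zeta$ be $t$ or a coordinate of $y$. Differentiating the identity $v(t,\xi)=z$
gives $\partial_\zeta t=-q(t,\xi)'\partial_\zeta\xi$. Therefore
\[
\partial_\zeta\Phi_u=\dot v(t+u,\xi)\,\big[q(t+u,\xi)-q(t,\xi)\big]'\partial_\zeta\xi .
\]
The Jacobian of $\xi$ in $(t,y)$ is $\mathrm{diag}(-\dot\alpha(t_0),1,\dots,1)+O(\eta)$.
Under Assumption \ref{A5}, the bracket equals $u[H_0+O(\kappa\eta)]$, and some
coordinate of $H_0$ has modulus at least $\kappa/\sqrt k$. The constants in these $O$
terms depend only on $(k,L)$. We may thus fix $\eta$ so small that, under Assumption
\ref{A5} and throughout (\ref{dom}),
\begin{equation}\label{spread}
|\partial_\zeta\Phi_u|\lesssim\kappa u\ \text{ for every }\zeta,\qquad
|\partial_\zeta\Phi_u|\gtrsim\kappa u\ \text{ for one fixed }\zeta .
\end{equation}
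Set $\Delta_0=\eta$.

Let $\tau$ be uniform on the grid points in $[t_0-\eta,t_0+\eta]$, and let $y$ be
independent of $\tau$ and uniform on $[-\eta,\eta]^{k-1}$. Each grid point has
probability $\lesssim\Delta$. Condition on all coordinates except the distinguished
$\zeta$. By (\ref{spread}), the values of $\zeta$ for which $\Phi_u$ falls in a given
interval $E$ form an interval of length $\lesssim|E|/(\kappa u)$. So, under Assumption
\ref{A5},
\begin{equation}\label{anti}
\PP\big(\Phi_u(z,\tau,y)\in E\big)\lesssim\Delta+\frac{|E|}{\kappa u}.
\end{equation}

\medskip\noindent\emph{Step 2: the chain.}
The chain has $M$ moves. For part (a), take $M=0$. For part (b), let $u^*$ be the
largest multiple of $\Delta$ not exceeding $\min(\eta,\Delta/\kappa)$, and put
\[
A=2+\lfloor\kappa/\Delta\rfloor,\qquad u_m=\min(A^{m-1}\Delta,u^*).
\]
Let $M$ be the first index with $u_M=u^*$. The $u_m$ are multiples of $\Delta$, with
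$u_1=\Delta$, and they at least double except possibly at the last move. Hence
\begin{equation}\label{steps}
M\lesssim D(\Delta,\kappa),\qquad\sum_{m\le M}u_m\le3u^*,\qquad
\sum_{m\le M}\sqrt{u_m}\lesssim1,\qquad
\frac{\Delta A}{\kappa}+\frac{\Delta}{\kappa u^*}\lesssim1+\frac\Delta\kappa .
\end{equation}

Fix $0<h\le\Delta$. Let $V_0$ be uniform on $[-h,h]$. Independently of $V_0$, let
$(\tau_m,y_m)$, $1\le m\le M+1$, be independent copies of $(\tau,y)$. Define
\[
X^{(m)}=\xi(V_{m-1},\tau_m,y_m)\quad(m\le M+1),\qquad
V_m=\Phi_{u_m}(V_{m-1},\tau_m,y_m)\quad(m\le M).
\]
By (\ref{slope}) and (\ref{steps}), $|V_m|\le7L\eta$, so the chain stays in
(\ref{dom}).

We claim that each $V_m$ has a density $\pi_m$ supported on an interval of length
$\lesssim\Delta$, with
\begin{equation}\label{dens}
\sup\pi_0\le\frac1h,\qquad
\sup\pi_m\lesssim\frac\Delta h+\frac1{\kappa u_m}\quad(1\le m\le M).
\end{equation}
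This is clear for $m=0$. For $m\ge1$, (\ref{slope}) and (\ref{spread}) show that
changing all the random inputs changes $V_m$ by $\lesssim h+\kappa u^*\le2\Delta$. This
proves the statement about the support.

Given the pairs $(\tau_l,y_l)$, $V_m$ is an affine function of $V_0$ whose slope is
bounded above and away from zero. Its conditional density at $z$ is therefore
$\lesssim h^{-1}1\{|z-V_m^0|\le ch\}$, where $V_m^0$ is the value obtained from $V_0=0$
and $c$ is a constant. Take expectations and apply (\ref{anti}) conditionally on
$V_{m-1}^0$. This proves (\ref{dens}).

\medskip\noindent\emph{Step 3: the weights.}
Choose a bounded function $K$ with $\frac12\int_{-1}^1K(z)z^l\,dz=1\{l=0\}$ for
$0\le l\le\lceil s\rceil-1$. Let $r_m(j,x)$ be the density, with respect to the law of
$X$, of the signed measure
\[
\E\big[K(V_0/h)\,1\{\tau_m=t_j,\ X^{(m)}\in dx\}\big].
\]
The change of variables $(z,y)=(v(t_j,x),y)$ has Jacobian $\beta_1(t_j)\le2$. Since
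$f\ge1/L$, the density exists and satisfies
$|r_m(j,x)|\lesssim\Delta\,\pi_{m-1}(v(t_j,x))$.

Put $\bar r_m(x)=\sum_j|r_m(j,x)|$. Then $\E\bar r_m(X)\le\sup|K|$. Consecutive values
of $v(t_j,x)$ differ by at least $\Delta/L$, so only a bounded number of them lie in
the support of $\pi_{m-1}$. Thus $\sup\bar r_m\lesssim\Delta\sup\pi_{m-1}$, and
\begin{equation}\label{rbar}
\E\,\bar r_m(X)^2\lesssim\Delta\sup\pi_{m-1}.
\end{equation}

Define $g=\sum_{m=1}^{M+1}g^{(m)}$, where
\[
g^{(m)}_j=r_m(j,\cdot)-r_m(j-u_m/\Delta,\cdot)\quad(m\le M),\qquad
g^{(M+1)}_j=r_{M+1}(j,\cdot).
\]
These functions vanish for $|x|>1/4$. They also vanish for $|j|>J$, because
$2\eta\le1/(8L)$. Clearly $|g|_1\lesssim M+1$. Since $v(\tau_m,X^{(m)})=V_{m-1}$ and
$v(\tau_m+u_m,X^{(m)})=V_m$,
\begin{align*}
\E\sum_jg_j(X)\gamma(v(t_j,X))
&=\E\Big[K(V_0/h)\Big\{\sum_{m\le M}[\gamma(V_{m-1})-\gamma(V_m)]+\gamma(V_M)\Big\}\Big]\\
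&=\E\big[K(V_0/h)\gamma(V_0)\big].
\end{align*}
Taylor's theorem now gives $\bar B(g)\lesssim h^s$.

For $m\le M$, the cumulative sums of $g^{(m)}$ are
$\psi_l=-\sum_{l-u_m/\Delta\le j<l}r_m(j,\cdot)$. They satisfy $\psi_{-J}=0$,
$|\psi_l|\le\bar r_m$ and $\Delta\sum_l|\psi_l|\le u_m\bar r_m$. For $m=M+1$ we only
use $|\psi_l|\le\bar r_{M+1}$. With (\ref{rbar}), this gives
\begin{equation}\label{energy}
\bar S(g^{(m)})^2\lesssim u_m\Delta\sup\pi_{m-1}\quad(m\le M),\qquad
\bar S(g^{(M+1)})^2\lesssim\Delta\sup\pi_M .
\end{equation}

\medskip\noindent\emph{Step 4: the rates.}
If $M=0$, then $\bar S(g)^2\lesssim\Delta/h$. By Lemmas \ref{L1} and \ref{L2}, the
error is $O_p\big(h^s+\sqrt{\Delta/(nh)}+n^{-1/2}\big)$. The choice
$h=\min\{\Delta,(\Delta/n)^{1/(2s+1)}\}$ proves (a).

For (b), the triangle inequality for $\bar S$ and (\ref{steps}), (\ref{dens}) and
(\ref{energy}) give
\begin{align*}
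\bar S(g)&\lesssim\frac{\Delta}{\sqrt h}
+\sum_{m=2}^M\Big(\frac{u_m\Delta^2}{h}+\frac{\Delta A}{\kappa}\Big)^{1/2}
+\Big(\frac{\Delta^2}{h}+\frac{\Delta}{\kappa u^*}\Big)^{1/2}\\
&\lesssim\frac\Delta{\sqrt h}+D(\Delta,\kappa)\Big(1+\sqrt{\Delta/\kappa}\Big).
\end{align*}
With $h=\min\{\Delta,(\Delta^2/n)^{1/(2s+1)}\}$, the error is
\[
O_p\Big((\Delta^2/n)^\mu+D(\Delta,\kappa)\big[n^{-1/2}+\sqrt{\Delta/(\kappa n)}\big]\Big).
\]
Part (a) also applies, because $\cP(\Delta,\kappa)\subset\cP(\Delta,0)$. Taking the
smaller of the two bounds proves (b). \qed

\subsection{Proof of Theorem \ref{T3}}

\noindent\emph{Step 1: a pair of laws.}
Let $X$ be uniform on $\mathbb B$, let $\beta(t)=(1,0,\dots,0)'$, and let
\[
\alpha(t)=\int_{t_0}^t\frac{du}{1+\kappa(u-t_0)}.
\]
Then $2/3\le\dot\alpha\le2$, $|\dot\alpha-1|\le2\kappa$, $|\ddot\alpha|\le2$ and
$H\equiv\kappa\beta$. The index stays in $[-3,2]$. Given a link, define the law of $T$
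by (\ref{dr}) at the grid points in $I$. Put no mass before $I$, and put the remaining
mass at the first grid point after $I$. Take $C=t_0+3$, so that nothing is censored.

Let $P_0$ have the logistic link $\Lambda_0$. Let $P_1$ have the link
$\Lambda_0+\gamma$, where $\gamma$ is smooth and supported in $[-1,1]$. If $L_0$ is
large enough and $\|\gamma\|_s$ is below a small constant, both laws belong to
$\cP(\Delta,\kappa)$. Their targets differ by $\gamma(0)$.

Under $P_0$, the two end values of $T$ have conditional probability $\gtrsim1$. There
are $\lesssim1/\Delta$ other values, each with conditional probability
$\gtrsim\Delta$. The first coordinate of $X$ has a bounded density, and consecutive
values of $\alpha(t_j)$ differ by some $d$ with $|d-\Delta|\le2\kappa\Delta$. Writing
$\|\cdot\|$ for the norm of $L_2(\R)$, we obtain
\begin{equation}\label{chi}
\chi^2(P_1,P_0)\lesssim\|\gamma\|^2+\Delta^{-2}
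\sup_{|d-\Delta|\le2\kappa\Delta}\|\gamma(\cdot+d)-\gamma\|^2 .
\end{equation}

If $\chi^2(P_1,P_0)\le(\log2)/n$, the total variation distance between the two product
laws is at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}\le\frac12$. Under one of the two laws,
any estimator then errs by at least $|\gamma(0)|/2$ with probability at least $1/4$. It
remains to find such a $\gamma$ with $\gamma(0)\gtrsim\rho_n(\Delta,\kappa)$.

\medskip\noindent\emph{Step 2: the parametric term.}
Fix a smooth $\phi$ supported in $[-1/4,1/4]$ with $\phi(0)=1$. Let $\epsilon>0$ be a
small constant, and set
\[
\rho^*=\min\Big\{(\Delta/n)^\mu,\ \max\big[(\Delta^2/n)^\mu,\sqrt{\Delta/(\kappa n)}\,\big]\Big\},
\]
with the convention $1/0=\infty$. Then
$\rho_n(\Delta,\kappa)\le3\max(n^{-1/2},\rho^*)$. If $\rho^*\le n^{-1/2}$, take
$\gamma=\epsilon n^{-1/2}\phi$. By (\ref{chi}), $\chi^2\lesssim\epsilon^2/n$, which
suffices.

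\medskip\noindent\emph{Step 3: a train of bumps.}
Suppose that $\rho^*>n^{-1/2}$, and define $h$ by $h^s=\rho^*$. From
$(\Delta/n)^\mu>n^{-1/2}$ we get $\Delta^{2s}>1/n$. Hence
$h\le(\Delta/n)^{1/(2s+1)}<\Delta$. Put
\[
\ell=\Big\lfloor\min\Big\{\frac1\Delta,\ \max\Big(1,\frac{h}{\kappa\Delta}\Big)\Big\}\Big\rfloor,
\qquad
\gamma(z)=\epsilon h^s\sum_{|m|<\ell}\Big(1-\frac{|m|}{\ell}\Big)
\phi\Big(\frac{z-m\Delta}{h}\Big).
\]
The bumps have disjoint supports in $[-1,1]$, so $\gamma(0)=\epsilon\rho^*$. Moreover,
$|\gamma^{(l)}|\lesssim\epsilon h^{s-l}$ for $l\le\lceil s\rceil$, which gives
$\|\gamma\|_s\lesssim\epsilon$.

A shift by $\Delta$ changes the coefficient of each bump by at most $1/\ell$. Therefore
\[
\|\gamma\|^2\lesssim\epsilon^2\ell h^{2s+1},\qquad
\|\gamma'\|^2\lesssim\epsilon^2\ell h^{2s-1},\qquad
\|\gamma(\cdot+\Delta)-\gamma\|^2\lesssim\epsilon^2h^{2s+1}/\ell .
\]
For $|d-\Delta|\le2\kappa\Delta$, the first two bounds give
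\[
\|\gamma(\cdot+d)-\gamma(\cdot+\Delta)\|^2
\lesssim\epsilon^2\ell h^{2s+1}\min(1,\kappa\Delta/h)^2\le\epsilon^2h^{2s+1}/\ell ,
\]
where the last inequality follows from the choice of $\ell$. Since $\ell\le1/\Delta$,
(\ref{chi}) yields
\[
\chi^2(P_1,P_0)\lesssim\frac{\epsilon^2h^{2s+1}}{\ell\Delta^2}
\lesssim\epsilon^2\max\Big\{\frac{h^{2s+1}}{\Delta},\
\min\Big(\frac{h^{2s+1}}{\Delta^2},\frac{\kappa h^{2s}}{\Delta}\Big)\Big\}
\le\frac{\epsilon^2}{n}.
\]
The last inequality is the definition of $\rho^*$. Taking $\epsilon$ small completes
the proof. \qed

\subsection{Proof of Corollary \ref{C1}}

For fixed $\kappa>0$, the factor $D(\Delta,\kappa)$ is bounded and
$\sqrt{\Delta/(\kappa n)}=O(n^{-1/2})$. Also $(\Delta^2/n)^\mu\le(\Delta/n)^\mu$. So
$\rho_n(\Delta,\kappa)$ has the order $n^{-1/2}+(\Delta^2/n)^\mu$, and Theorems
\ref{T2} and \ref{T3} give both minimax rates. Finally, for $l=1,2$, we have
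$(\Delta^l/n)^\mu=O(n^{-1/2})$ if and only if $\Delta^{ls}=O(n^{-1/2})$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, T. B. and M. Koles\'ar (2018). Optimal inference in a class of
regression models. \emph{Econometrica 86}, 655--683.
\item Balabdaoui, F., A. Henzi and L. Looser (2024). Estimation and convergence rates
in the distributional single index model. arXiv:2310.13973.
\item Birg\'e, L. (1999). Interval censoring: a nonasymptotic point of view.
\emph{Mathematical Methods of Statistics 8}, 285--298.
\item Bladt, M., A. Henzi, B. van den Heuvel and J. Ziegel (2026). Survival isotonic
distributional regression. arXiv:2608.02914.
\item Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on
discretely sampled functional data: phase transition. \emph{Annals of Statistics 39},
2330--2355.
\item Chen, S. (2002). Rank estimation of transformation models. \emph{Econometrica
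70}, 1683--1697.
\item Chernozhukov, V., I. Fern\'andez-Val and B. Melly (2013). Inference on
counterfactual distributions. \emph{Econometrica 81}, 2205--2268.
\item Delgado, M. A., A. Garc\'{\i}a-Suaza and P. H. C. Sant'Anna (2022). Distribution
regression in duration analysis: an application to unemployment spells.
\emph{Econometrics Journal 25}, 675--698. arXiv:1904.06185.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals
of Statistics 22}, 238--270.
\item Foresi, S. and F. Peracchi (1995). The conditional distribution of excess
returns: an empirical analysis. \emph{Journal of the American Statistical Association
90}, 451--466.
\item Gill, R. D. and S. Johansen (1990). A survey of product-integration with a view
toward application in survival analysis. \emph{Annals of Statistics 18}, 1501--1555.
\item G{\o}rgens, T. and J. L. Horowitz (1999). Semiparametric estimation of a censored
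regression model with an unknown transformation of the dependent variable.
\emph{Journal of Econometrics 90}, 155--191.
\item Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the
maximum rank correlation estimator. \emph{Journal of Econometrics 35}, 303--316.
\item Hausman, J. A. and T. Woutersen (2014). Estimating a semi-parametric duration
model without specifying heterogeneity. \emph{Journal of Econometrics 178}, 114--131.
\item Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an
unknown transformation of the dependent variable. \emph{Econometrica 64}, 103--137.
\item Klein, R. W. and R. P. Sherman (2002). Shift restrictions and semiparametric
estimation in ordered response models. \emph{Econometrica 70}, 663--691.
\item Lyons, R. and Y. Peres (2016). \emph{Probability on Trees and Networks}.
Cambridge University Press.
\item Nolan, D. and D. Pollard (1987). $U$-processes: rates of convergence.
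\emph{Annals of Statistics 15}, 780--799.
\item Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation
estimator. \emph{Econometrica 61}, 123--137.
\item Sherman, R. P. (1994). Maximal inequalities for degenerate $U$-processes with
applications to optimization estimators. \emph{Annals of Statistics 22}, 439--459.
\item Stute, W. (1993). Consistent estimation under random censorship when covariables
are present. \emph{Journal of Multivariate Analysis 45}, 89--103.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.
\item Wang, N. (2003). Marginal nonparametric kernel regression accounting for
within-subject correlation. \emph{Biometrika 90}, 43--52.
\end{list}

\end{document}
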